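\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RC}{\textsf{ROLLCALL}}
\newcommand{\RL}{\textsf{RELAY}}

\title{Distributed Convex Optimization Can Communicate\\
as Little as Averaging and Resist Byzantine Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $m$ worker machines can minimize the average of arbitrary convex
Lipschitz losses in dimension $d$, to accuracy $\epsilon$, with
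$O((m+d)\,d\log^2(2d/\epsilon))$ bits of communication in the broadcast model.
The best previous bound free of condition numbers was $\tilde O(md^2)$.
For $m\ge d$ the average worker sends $\tilde O(d)$ bits over the entire run, and
at high accuracy this is optimal up to one logarithmic factor. Our algorithm,
\RC, is deterministic. At essentially the same cost it withstands any fraction
$\alpha<1/2$ of omniscient Byzantine workers, with error optimal up to a constant.
We also treat workers that hold $s$ independent samples each and may send only
$b$ bits. For $mb\ge d\cdot\mathrm{polylog}$, we show that the minimax excess risk is
$\tilde\Theta\big(\alpha/\sqrt s+\sqrt{\max\{1,d/b\}/(ms)}\big)$, and we attain it with a
Newton-type method in which every worker speaks at most once. Finally, we prove that
compression is not always this harmless. For Gaussian data it raises the Byzantine
error floor by a factor $\tilde\Omega(\sqrt{d/b})$, for every interactive protocol.
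\end{abstract}

\section{Introduction}

Large training sets are commonly spread over many \emph{worker machines}, and in
federated learning they never leave the users' devices. A \emph{center machine}
must then minimize an average of $m$ losses on $\R^d$, each known to one worker.
Two difficulties arise. Uploading is slow, so the workers should send little.
Some workers may also be faulty or malicious (\emph{Byzantine}), so what they send
cannot be trusted.

Ghosh, Maity and Mazumdar \cite{comrade} address both difficulties with an
approximate Newton method, \textsf{COMRADE}, in which a worker sends one vector
per iteration. Their analysis needs a strongly convex loss with Lipschitz Hessian,
at least $d$ samples per worker, and a Byzantine fraction
$\alpha\lesssim1/\sqrt\kappa$, where $\kappa$ is the condition number. With $s$
samples per worker, its error floor is of order $1/\sqrt s$, even when $\alpha=0$
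and $m$ is large.

Behind this work lies a basic question: \emph{how many bits must a worker send over
the whole run, and do ill-conditioning and Byzantine workers increase that number?}
The natural benchmark is averaging $m$ vectors, which costs $d$ numbers per
worker. Known methods for general convex losses cost much more. Gradient methods
lose a factor that grows polynomially with $\kappa$ or $1/\epsilon$. Methods that
avoid this factor collect a Hessian, or about $d$ gradients, from every worker,
and so lose a factor of $d$.

We show that the benchmark can be met up to logarithmic factors, with no
smoothness or strong convexity.

\paragraph{Our Contributions:}
Our main algorithm, \RC, is a cutting plane method. In each iteration every worker
reports a single number, and only a $1/d$ fraction of them are asked for a gradient.
Let $F$ be the average of the honest losses, and suppose that any two of them
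differ by at most $\zeta$. Theorems~\ref{thm:exact} and~\ref{thm:byz} show that,
for every $\alpha<1/2$,
\[
F(\hat w)-\min F\le\epsilon+14\alpha\zeta
\qquad\text{after}\qquad \tilde O(md+d^2)\ \text{ bits in total.}
\]
Already for $\alpha=0$, this improves the $\tilde O(md^2)$ bound of Ghadiri et al.\
\cite{ghadiri} by a factor $\min\{m,d\}$. The term $\alpha\zeta$ is unavoidable,
and so are $\Omega(md\log(1/\epsilon))$ bits at high accuracy
(Theorem~\ref{thm:lower}). For $m\ge d$ this determines, up to a logarithm, the
complexity of convex optimization in the broadcast model, which Alistarh and
Korhonen \cite{ak} left open.

We then consider the statistical setting of \cite{comrade}, including $m<d$ and
messages shorter than $d$. In our second algorithm, \RL, a worker sends $k\le d$
numbers that describe one local Newton-type step, and is never contacted again.
The excess risk is
\[
\tilde O\Big(\frac{\alpha}{\sqrt s}+\sqrt{\frac{d}{kms}}\Big)
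\]
for all convex Lipschitz losses (Theorem~\ref{thm:relay}). No interactive protocol
with the same budget does better, up to logarithms (Theorem~\ref{thm:lower}).
Here the costs of robustness and of compression add. Theorem~\ref{thm:gauss} shows
that for Gaussian data they necessarily multiply.

Two limits should be stated at the outset. The bound for \RC\ counts a broadcast
once, however many workers hear it. Also, for $m<d$ we do not prove that its
$d^2$ term is necessary.

\paragraph{Related Work:}
\textit{Communication complexity of optimization.} The problem goes back to
Tsitsiklis and Luo \cite{tl}. The closest result is that of Ghadiri et al.\
\cite[Theorem 1.13]{ghadiri}. In the model we use, they minimize a sum of convex
Lipschitz functions, the $i$-th depending on $d_i$ coordinates, with
$\tilde O(\sum_id_i^2)$ bits. This is $\tilde O(md^2)$ for dense losses. Bounds of the
form $\tilde O(md+d^2)$ were known for special problems such as least squares
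\cite{vww,ghadiri}. Compressed gradient and Newton methods
\cite{ak,adiana,alimisis,islamov} need smoothness and strong convexity, and pay
for the condition number or for a local Hessian.

The ingredients of \RC\ are classical. One epigraph variable per summand, or per group
of summands, is the multicut idea of stochastic programming
\cite{birge,trukhanov}. Letting only the owner of a violated constraint speak is
familiar from distributed linear programming \cite{vww}. Our observation is that
$d$ groups only double the dimension, while they divide the number of gradients
sent by $d$.

\textit{Byzantine robust learning.} Alistarh, Allen-Zhu and Li \cite{aal} obtain the
rate $\tilde O(\alpha/\sqrt s+1/\sqrt{ms})$ for convex losses, with $s$ gradients from
each worker. Theorem~\ref{thm:relay} needs one vector from each. The methods of
\cite{yin,zhu,comrade} use fewer rounds than \cite{aal}, but need smooth losses.
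We borrow the removal of disputing pairs from secure computation \cite{hmp}, the
stability analysis of proximal steps from \cite{ssss,wws}, shrinking step sizes from
\cite{fkt}, clipping around a reference point from \cite{khj}, and random rotations
from \cite{suresh}. Theorem~\ref{thm:lower} adapts known arguments
\cite{bho,bgmnw,cgr,yin}. It is known that local privacy or short messages amplify
manipulation in non-interactive protocols \cite{csu,asz}.
Theorem~\ref{thm:gauss} is an analogue for Gaussian means and unrestricted
interaction.

\paragraph{Organization:}
Section~\ref{sec:form} sets up the model. Section~\ref{sec:less} treats
$\alpha=0$, and Section~\ref{sec:byz} adds Byzantine workers.
Section~\ref{sec:relay} treats sampled data and short messages, and
Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

\paragraph{Notation:}
We write $[r]=\{1,\dots,r\}$, $\|\cdot\|$ for the Euclidean norm, and $\cW$ for the
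unit ball of $\R^d$. The letters $c,C$ denote positive universal constants, and a
tilde hides logarithmic factors.

\section{Problem Formulation}\label{sec:form}

There are $m$ workers. An unknown set $\cB$ of at most $\alpha m$ of them is
Byzantine. These workers may collude and send anything. Each worker $i$ in the
honest set $\cM=[m]\setminus\cB$ holds a convex function $f_i:\cW\to\R$ that has a
subgradient of norm at most $1$ at every point. We normalize $f_i(0)=0$, so that
$|f_i|\le1$. Other radii and Lipschitz constants follow by rescaling. We consider
two objectives.

\emph{Fixed losses} (Sections~\ref{sec:less} and~\ref{sec:byz}). The $f_i$ are
arbitrary, and the goal is to minimize over $\cW$
\[
F(w)=\frac1{|\cM|}\sum_{i\in\cM}f_i(w).
\]

\emph{Sampled losses} (Section~\ref{sec:relay}). Each honest worker draws $s$
independent samples from a common distribution, and $f_i$ is the average of
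$\ell(\cdot;z)$ over them. Every $\ell(\cdot;z)$ satisfies the conditions above. The
goal is to minimize $f(w)=\E\,\ell(w;z)$ over $\cW$. Uniform sampling from a finite
data set gives the model of \cite{comrade}.

We use the \emph{broadcast}, or blackboard, model \cite{vww,ghadiri,ak}. Workers
post bits that everyone can read. The bits posted so far and the shared randomness,
if any, determine who speaks next and what the center outputs. The cost is the
largest possible number of posted bits. A missing or malformed message is read as
zero.

\section{\RC\ Can Communicate Less}\label{sec:less}

Let $\alpha=0$. A cutting plane method needs $\tilde O(d)$ subgradients of $F$, and each
of them costs $d$ numbers from every worker. A function value costs only one number.
We therefore use the values to decide whose subgradients are needed.

Split the workers into $G=\min\{m,d\}$ groups $I_1,\dots,I_G$, each of size at most
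$n=\lceil m/G\rceil$. Minimizing $F$ is the same as solving
\[
\min_{w\in\cW,\ y\in\R^G}\ \sum_{j=1}^Gy_j
\quad\text{subject to}\quad
y_j\ge\frac1m\sum_{i\in I_j}f_i(w)\quad\text{for all }j\in[G].
\]
This problem has at most $2d$ variables, and a single group can cut off an
infeasible point. Algorithm~\ref{alg:rc} applies the center of gravity method to it.

\begin{algorithm}[h]
\caption{\RC}\label{alg:rc}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon\in(0,1]$. Put $\tau=\epsilon/(27G)$ and
$T=\lceil3(d+G)\ln(22/\tau)\rceil$.
\STATE \textbf{Initialize:} $K=\cW\times[-11,11]^G$.
\FOR{$t=1,\dots,T$}
\STATE \underline{Center:} let $(w,y)$ be the centroid of $K$.
\STATE \underline{Every worker $i$:} post $v_i\in[-1,1]$ with $|v_i-f_i(w)|\le\tau$.
\STATE \underline{Center:} put $V_j=\frac1m\sum_{i\in I_j}v_i$ for each $j$.
\IF{$V_j\le y_j$ for all $j$}
\STATE (\emph{objective cut})\quad
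$K\leftarrow K\cap\{(w',y'):\sum_jy'_j\le\sum_jy_j\}$.
\ELSE
\STATE Call the first group $j$ with $V_j>y_j$.
\STATE \underline{Every worker $i\in I_j$:} take a subgradient of $f_i$ at $w$ of norm
at most $1$, and post a vector $g_i$ within distance $\tau$ of it.
\STATE (\emph{slope cut})\quad
$K\leftarrow K\cap\{(w',y'):y'_j-y_j\ge\frac1m\sum_{i\in I_j}\ip{g_i}{w'-w}\}$.
\ENDIF
\ENDFOR
\STATE \textbf{Output:} the query point $\hat w$ at which $\sum_iv_i$ was smallest.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}

\begin{theorem}\label{thm:exact}
Let $\alpha=0$. For all $m$, $d$ and $\epsilon\in(0,1]$, Algorithm~\ref{alg:rc}
returns $\hat w$ with $F(\hat w)-\min_\cW F\le\epsilon$. The workers post
$O((m+d)\log(2d/\epsilon))$ subgradients and
\[
O\big((m+d)\,d\log^2(2d/\epsilon)\big)\ \text{ bits in total.}
\]
\end{theorem}

\begin{remark}
The losses need not be similar, smooth or strongly convex. For $m\ge d$ the average
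worker sends $O(\log(2d/\epsilon))$ subgradients. Gradient descent achieves such a
count only for well-conditioned problems.
\end{remark}

\begin{remark}
Here the workers need not hear one another. It suffices that the center broadcast the
index of the called group and the point $w$, rounded within $\cW$ to accuracy $\tau$.
This adds $O(\tau)$ to the error and $O(d^2\log^2(2d/\epsilon))$ to the bit count.
\end{remark}

\begin{remark}
The centroid is used only to ensure that a set containing a ball of radius $\tau/2$
cannot survive all the cuts. Vaidya's method \cite{vaidya} ensures this with
$O(d\log(d/\tau))$ cuts in polynomial time, and can be used instead. The center
cuts off queries with $w\notin\cW$ by itself.
\end{remark}

\section{\RC\ Can Resist Byzantine Workers}\label{sec:byz}

One false cut can remove the minimizer for good, and a called group may be entirely
Byzantine. We therefore let the workers check the cuts against their own losses.
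The attainable error depends on how much the honest losses differ.

\begin{assumption}\label{asm:zeta}
A number $\zeta\in[0,2]$ is known such that $|f_i(w)-f_{i'}(w)|\le\zeta$ for all
$i,i'\in\cM$ and $w\in\cW$.
\end{assumption}

The assumption always holds with $\zeta=2$. It is implied by the usual condition that
honest gradients differ by at most $\zeta$. Put $\bar\zeta=\zeta+3\tau$. We keep a set
$\cA$ of \emph{active} workers, initially $[m]$, and only active workers speak.
Algorithm~\ref{alg:rc} is modified as follows.

\begin{enumerate}
\item \emph{Values.} Let $\mu$ be a median of the posted values. Clip each of them to
$[\mu-\bar\zeta,\mu+\bar\zeta]$, and put $v_i=\mu$ for inactive $i$.

\item \emph{Speakers.} When group $j$ is called, extend $I_j\cap\cA$ to a set of
$\min\{n,|\cA|\}$ active \emph{speakers}. Each speaker posts its vector $g_i$, which
is malformed if $\|g_i\|>2$. This defines $h_i(x)=v_i+\ip{g_i}{x-w}$.

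\item \emph{Audit.} The workers take one turn each. In its turn, a worker $i'$ that is
still active either passes or names an active speaker $i\ne i'$. In the second case
both $i$ and $i'$ become inactive. An honest $i'$ names a speaker with
$\sup_\cW(h_i-f_{i'})>\bar\zeta$ if there is one, and passes otherwise.

\item \emph{Cut.} If no speaker is still active, the iteration is void and is
repeated. Otherwise take an active speaker $i_0$, put $g_i=g_{i_0}$ for all inactive
$i\in I_j$, and make the slope cut.
\end{enumerate}

\begin{theorem}\label{thm:byz}
Let $\alpha<1/2$ and let Assumption~\ref{asm:zeta} hold. Whatever the Byzantine workers
send, the modified algorithm returns $\hat w$ with
\[
F(\hat w)-\min_\cW F\le\epsilon+14\alpha\zeta .
\]
Its cost is $O\big((m+d)\,d\log^2(2d/\epsilon)+\alpha m\log m\big)$ bits.
\end{theorem}

\begin{remark}
The algorithm is deterministic and does not use $\alpha$. The adversary may know all
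the data and choose $\cB$ accordingly.
\end{remark}

For the generalized linear losses of \cite{comrade}, Assumption~\ref{asm:zeta} holds
with $\zeta=\tilde O(1/\sqrt s)$.

\begin{corollary}\label{cor:glm}
Let all $m$ workers draw $s$ samples each, with
$\ell(w;z)=\psi_z(\ip{x_z}{w})+r(w)$. Here $\psi_z$ is $1$-Lipschitz, $\psi_z(0)=0$,
$\|x_z\|\le1$, and $r$ is a fixed regularizer. Let $\delta\in(0,1)$ and $\alpha<1/2$.
For a suitable $\zeta$ depending only on $m,s,\delta$, the following holds with
probability at least $1-\delta$, for every $\cB$ and every attack:
\[
f(\hat w)-\min_\cW f\le\epsilon+C\alpha\sqrt{\frac{\log(2m/\delta)}{s}}
+C\sqrt{\frac{\log(2/\delta)}{ms}} .
\]
\end{corollary}

\section{\RL\ Can Communicate Even Less and Resist Byzantine Workers}\label{sec:relay}

For sampled losses we can remove the $d^2$ term and send fewer than $d$ numbers per
worker. We use a weaker adversary here.

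\begin{assumption}\label{asm:static}
We have $\alpha\le1/3$, and $\cB$ is fixed before the samples and the shared randomness
are drawn. In each step the Byzantine workers may know the data distribution, and all
samples, random choices and messages of that step and of earlier steps. They do not
know those of later steps.
\end{assumption}

Given $w\in\cW$ and $\eta>0$, the local step of worker $i$ is
\begin{equation}\label{eq:prox}
p_i=u_i-w,\qquad
u_i=\arg\min_{u\in\cW}\Big\{f_i(u)+\frac1{2\eta}\|u-w\|^2\Big\}.
\end{equation}
If $f_i$ is quadratic with Hessian $H_i$ and $u_i$ is interior, then
$p_i=-(H_i+I/\eta)^{-1}\nabla f_i(w)$. This is a regularized form of the direction
used by \textsf{COMRADE}.

Fix $k\in[d]$, and split $[d]$ into $q=\lceil d/k\rceil$ blocks of size at most $k$. Put
\[
L=\lceil100\ln(2mds)\rceil,\qquad\Lambda=70L,\qquad
N=\lfloor m/(qL)\rfloor-L,\qquad\eta_0=\Lambda^{-1}\sqrt{s/N}.
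\]
The workers are put in a uniformly random order. Each call of Algorithm~\ref{alg:step}
uses the next $q$ teams of $L$ workers.

\begin{algorithm}[h]
\caption{$\mathrm{Step}(w,\eta)$, one step of \RL}\label{alg:step}
\begin{algorithmic}[1]
\STATE Draw a shared, uniformly random orthogonal matrix. Let $P_j$ consist of its rows
in block $j$. Put $\rho=10L\eta/\sqrt{qs}$.
\STATE \underline{Worker $i$ of team $j$:} round each coordinate of $P_jp_i$, at random and
without bias, to an adjacent multiple of $\eta/\sqrt{2ds}$, and post the result $r_i$.
A valid report has all coordinates in $[-2\eta,2\eta]$.
\STATE \underline{Center, for each team $j$:} let $c_j$ be a report that is within $2\rho$
of more than half of the team's reports (any report, if there is none). Project all
reports onto the ball of radius $4\rho$ about $c_j$, and let $y_j$ be their mean.
\STATE \textbf{Return} the projection of $w+\sum_jP_j^\top y_j$ onto $\cW$.
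\end{algorithmic}
\end{algorithm}

\RL\ starts at $w_1=0$ and sets $w_{t+1}=\mathrm{Step}(w_t,\eta_0)$ for $t\in[N]$. It
then puts $w'_0=\frac1N\sum_{t=1}^Nw_{t+1}$ and sets
$w'_l=\mathrm{Step}(w'_{l-1},2^{-l}\eta_0)$ for $l\in[L]$. The output is $\hat w=w'_L$.

\begin{theorem}\label{thm:relay}
Let Assumption~\ref{asm:static} hold and let $m\ge2qL^2$. In \RL\ every worker posts at most
one message, of $O(k\log(2ds))$ bits, and
\[
\E f(\hat w)-\min_\cW f\le CL\Big(\frac{\alpha}{\sqrt s}+\sqrt{\frac{dL}{kms}}\Big).
\]
\end{theorem}

\begin{remark}
No relation between $s$ and $d$ is needed. For $k=d$ and $\alpha\le1/\sqrt m$ the rate
matches, up to logarithms, that of a single machine holding all $ms$ samples.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The following bounds hold for all randomized protocols, with any number of rounds.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
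\item[(a)] Let $\alpha=0$. A protocol with $\E F(\hat w)-\min_\cW F\le\epsilon$ for all fixed
losses has cost at least $\frac{md}2\log_2\frac1{18m\epsilon}$.
\item[(b)] Let $\alpha<1/2$, with $\alpha m$ an integer. For every protocol there are fixed losses
satisfying Assumption~\ref{asm:zeta}, and an attack, such that
$\E F(\hat w)-\min_\cW F\ge\alpha\zeta/2$.
\item[(c)] For every protocol of cost $B$ there are sampled losses, and an attack allowed
by Assumption~\ref{asm:static}, such that
\[
\E f(\hat w)-\min_\cW f\ge c\Big(\frac\alpha{\sqrt s}
+\min\Big\{1,\sqrt{\frac{d}{s\min\{B,md\}}}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

For $m\ge d$ and $\epsilon\le(18m)^{-2}$, part (a) and Theorem~\ref{thm:exact} place the
complexity between $c\,md\log(1/\epsilon)$ and $C\,md\log^2(1/\epsilon)$. Part (b)
matches the error in Theorem~\ref{thm:byz}. Part (c) matches Theorem~\ref{thm:relay} up
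to logarithms, for every $k$.

In Theorem~\ref{thm:relay} the Byzantine term does not depend on $k$. This is a statement
about the worst Lipschitz loss, and it does not extend to every class of data. Suppose
that the samples are drawn from $\mathcal N(\theta,I_d)$. With unlimited communication,
the Tukey median of the local means estimates $\theta$ with error
$O((\alpha+\sqrt{d/m})/\sqrt s)$ when $\alpha$ and $d/m$ are small \cite{cgr}. Its
Byzantine floor is free of the dimension. No protocol with short messages has this
property.

\begin{theorem}\label{thm:gauss}
Let each honest worker hold $s$ samples from $\mathcal N(\theta,I_d)$, and let each worker
post at most $b\ge1$ bits in total. For every protocol there are $\theta\in\R^d$ and an attack
by a fixed set of at most $\alpha m$ workers such that, with probability at least $3/4$,
\[
\|\hat\theta-\theta\|\ge\frac{c\,\alpha}{\sqrt s}\sqrt{\frac{d}{(b+\log2m)\log(2mb)}} .
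\]
The attack does not use the honest workers' samples.
\end{theorem}

\section{Conclusion and Future Work}

With at least $d$ workers and a broadcast channel, convex optimization costs about as many
bits as averaging, and optimal Byzantine resilience adds almost nothing. For sampled
data, one message per worker suffices. Three questions are left open here: the
remaining logarithm in Theorem~\ref{thm:exact}, the fewest rounds in which these bit
counts can be achieved, and whether Theorem~\ref{thm:relay} extends to an omniscient
adversary.

\begin{center}{\Large\bf Appendix}\end{center}

\section*{Appendix A: Analysis of Section~\ref{sec:less}}

We use Gr\"unbaum's theorem \cite{grunbaum}: a halfspace whose boundary passes through the
centroid of a convex body contains at most a $1-1/e$ fraction of its volume. The next
lemma concerns a single run and does not assume that anyone is honest.

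\begin{lemma}\label{lem:cut}
Consider a run with $T$ cuts. Suppose that there are $w^*\in\cW$ and numbers
$\phi_i\in[-10,10]$ such that, whenever a slope cut is made for group $j$ at a point $w$,
\begin{equation}\label{eq:valid}
\|g_i\|\le2\quad\text{and}\quad v_i+\ip{g_i}{w^*-w}\le\phi_i\qquad\text{for all }i\in I_j.
\end{equation}
Then in some iteration $\frac1m\sum_iv_i\le\frac1m\sum_i\phi_i+5G\tau$.
\end{lemma}

\begin{proof}
Put $\Phi_j=\frac1m\sum_{i\in I_j}\phi_i$ and
\[
Z=\big((1-\tau)w^*+\tau\cW\big)\times\prod_{j=1}^G[\Phi_j+4\tau,\ \Phi_j+5\tau].
\]
Since $5\tau\le1$, the set $Z$ lies in the initial body, and it has at least a
$(\tau/22)^{d+G}$ fraction of its volume. Every cut passes through the current centroid
and has a nonzero normal. The final body therefore has at most a
$(1-1/e)^T<e^{-T/3}\le(\tau/22)^{d+G}$ fraction of that volume. So some cut removes a
point $(w',y')\in Z$.

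A slope cut cannot do so. Indeed, let $a=\frac1m\sum_{i\in I_j}g_i$. We have $\|a\|\le2$,
$\|w'-w^*\|\le2\tau$ and $y_j<V_j$, so \eqref{eq:valid} gives
\[
y_j+\ip a{w'-w}<V_j+\ip a{w^*-w}+4\tau\le\Phi_j+4\tau\le y'_j .
\]
Hence the point is removed by an objective cut. In that iteration
\[
\frac1m\sum_iv_i=\sum_jV_j\le\sum_jy_j<\sum_jy'_j\le\frac1m\sum_i\phi_i+5G\tau.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
By the subgradient inequality, the messages of an honest worker satisfy
\begin{equation}\label{eq:honest}
v_i+\ip{g_i}{x-w}\le f_i(x)+3\tau\qquad\text{for all }x\in\cW.
\end{equation}
Apply Lemma~\ref{lem:cut} with a minimizer $w^*$ of $F$ and $\phi_i=f_i(w^*)+3\tau$. At every
query point $F(w)\le\frac1m\sum_iv_i+\tau$. Therefore
$F(\hat w)\le F(w^*)+4\tau+5G\tau\le F(w^*)+\epsilon$.

There are $T=O(d\log(2d/\epsilon))$ iterations. Each uses $m$ values and at most $n$
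vectors, and $nd\le m+d$. Every value and every coordinate takes
$O(\log(2d/\epsilon))$ bits.
\end{proof}

\section*{Appendix B: Analysis of Section~\ref{sec:byz}}

We call the removal of a pair in an audit a \emph{dispute}. Note that $|f_i-F|\le\zeta$ on
$\cW$ for all $i\in\cM$.

\begin{lemma}\label{lem:audit}
The following hold throughout the run.
\begin{enumerate}
\item[(i)] Honest workers form a strict majority of $\cA$, honest values are never clipped,
and every dispute involves a Byzantine worker.
\item[(ii)] After clipping, $|v_i-F(w)|\le2\bar\zeta$ for all $i\in[m]$.
\item[(iii)] In a slope cut for group $j$, we have $v_i+\ip{g_i}{x-w}\le F(x)+4\bar\zeta$
for all $i\in I_j$ and $x\in\cW$.
\item[(iv)] Fewer than $G$ iterations are void.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction over the iterations. If the honest workers are a strict majority of
$\cA$, then $\mu$ lies between the smallest and the largest honest value. Honest values
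differ by at most $\zeta+2\tau\le\bar\zeta$, so none is clipped. By \eqref{eq:honest}, an honest
speaker $i$ has $h_i\le f_i+3\tau\le f_{i'}+\bar\zeta$ for every honest $i'$. So no honest worker
names another honest worker. A dispute thus removes at least one Byzantine worker and
at most one honest worker, which preserves the strict majority. In particular, some
honest worker is always active.

(ii) We have $|v_i-\mu|\le\bar\zeta$ and $|\mu-F(w)|\le\zeta+\tau$.

(iii) Let $i$ be a speaker that survives the audit, and let $i'$ be an honest worker that
survives it. Either $i'=i$, or $i'$ passed while $i$ was active. In both cases
$h_i\le f_{i'}+\bar\zeta\le F+2\bar\zeta$. This covers the active members of $I_j$. For an
inactive member,
\[
v_i+\ip{g_{i_0}}{x-w}=h_{i_0}(x)+v_i-v_{i_0}\le F(x)+4\bar\zeta,
\]
because $v_i$ and $v_{i_0}$ are both within $\bar\zeta$ of $\mu$.

(iv) If all active workers are speakers, then one of them survives. So a void iteration
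removes $n$ speakers. By (i) there are at most $\alpha m$ disputes, and they remove
fewer than $m\le nG$ workers.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:byz}}
\begin{proof}
Let $\cM'$ be the set of honest workers that are active at the end. By
Lemma~\ref{lem:audit}(i), $|\cM\setminus\cM'|\le\alpha m$ and
$|[m]\setminus\cM'|\le2\alpha m$. Since $\sum_{i\in\cM}(f_i-F)=0$,
\begin{equation}\label{eq:drop}
\Big|\sum_{i\in\cM'}\big(f_i(x)-F(x)\big)\Big|\le\alpha m\zeta\qquad\text{for all }x\in\cW.
\end{equation}
Let $w^*$ minimize $F$. Put $\phi_i=f_i(w^*)+3\tau$ for $i\in\cM'$, and
$\phi_i=F(w^*)+4\bar\zeta$ otherwise. Then $|\phi_i|\le10$, and \eqref{eq:valid} holds by
\eqref{eq:honest} and Lemma~\ref{lem:audit}(iii). By \eqref{eq:drop} and
Lemma~\ref{lem:audit}(ii), at every query point $w$,
\[
\frac1m\sum_i\phi_i\le F(w^*)+\alpha\zeta+3\tau+8\alpha\bar\zeta,\qquad
\frac1m\sum_iv_i\ge F(w)-\alpha\zeta-\tau-4\alpha\bar\zeta .
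\]
Lemma~\ref{lem:cut} now gives
\[
F(\hat w)-F(w^*)\le2\alpha\zeta+12\alpha\bar\zeta+4\tau+5G\tau
\le14\alpha\zeta+27G\tau=14\alpha\zeta+\epsilon .
\]
There are at most $T+G$ iterations, including the void ones. An audit costs one bit per
worker, and each of the at most $\alpha m$ disputes costs $O(\log m)$ further bits. The
remaining messages are counted as in Theorem~\ref{thm:exact}.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:glm}}
\begin{proof}
Let $\hat f$ be the empirical loss of $s'$ samples. The regularizer cancels in $\hat f-f$.
Symmetrization and the contraction inequality give
$\E\sup_\cW|\hat f-f|\le4/\sqrt{s'}$. One sample changes this supremum by at most $2/s'$.
By McDiarmid's inequality, it is at most $(4+\sqrt{2\ln(1/\delta')})/\sqrt{s'}$ with
probability at least $1-\delta'$.

Apply this to each worker with $\delta'=\delta/(2m)$, and to the pooled loss
$\bar f=\frac1m\sum_{i\in[m]}f_i$ with $\delta'=\delta/2$. Then any two of the $m$ losses
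differ by at most
\[
\zeta=\min\big\{2,\ 2\big(4+\sqrt{2\ln(2m/\delta)}\big)/\sqrt s\big\}.
\]
Hence $|F-\bar f|\le\alpha\zeta$ for every $\cB$. By Theorem~\ref{thm:byz}, the excess risk
is at most $\epsilon+16\alpha\zeta+2\sup_\cW|\bar f-f|$.
\end{proof}

\section*{Appendix C: Analysis of Section~\ref{sec:relay}}

We first record the stability properties of \eqref{eq:prox}; compare \cite{ssss,wws}.

\begin{lemma}\label{lem:prox}
Fix $w\in\cW$ and $\eta>0$. Let $u=u_i$ be given by \eqref{eq:prox} for a fresh sample, and let
$\bar u=\E u$. Then $\|u-w\|\le\eta$ and
$\Pr\big(\|u-\bar u\|>3\eta\sqrt{L/s}\big)\le e^{-L}$. Moreover, for all $x\in\cW$,
\begin{equation}\label{eq:three}
f(\bar u)-f(x)\le\frac{\|w-x\|^2-\|\bar u-x\|^2}{2\eta}+\frac{2\eta}s .
\end{equation}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:prox} is $1/\eta$-strongly convex, so
\begin{equation}\label{eq:sc}
f_i(u)-f_i(x)\le\frac{\|w-x\|^2-\|u-x\|^2-\|u-w\|^2}{2\eta}\qquad\text{for all }x\in\cW.
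\end{equation}
Taking $x=w$ gives $\|u-w\|\le\eta$.

Replace one sample, and let $u'$ be the new minimizer. The loss changes by a
$2/s$-Lipschitz function. Adding \eqref{eq:sc} at $x=u'$ to its counterpart for $u'$ at $x=u$ gives
$\|u-u'\|\le2\eta/s$. The Efron--Stein inequality then gives
$\E\|u-\bar u\|^2\le2\eta^2/s$, and McDiarmid's inequality gives
\[
\Pr\big(\|u-\bar u\|>\eta\sqrt{2/s}+\eta\sqrt{2L/s}\big)\le e^{-L}.
\]
This implies the tail bound.

If the sample $z$ is replaced by an independent copy, then $\E f(u)=\E\,\ell(u';z)$.
Hence $\E[f(u)-f_i(u)]=\E[\ell(u';z)-\ell(u;z)]\le2\eta/s$. Take expectations in
\eqref{eq:sc}, and apply Jensen's inequality to $f$ and to $\|\cdot-x\|^2$, to obtain
\eqref{eq:three}.
\end{proof}

By Hoeffding's inequality for sampling without replacement, a given team lacks a strict
honest majority with probability at most $e^{-L/18}$. There are at most $m$ teams, and the
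excess risk is at most $2$. Such orders therefore contribute at most
$2me^{-L/18}\le1/\sqrt{ms}$ to the risk. From now on we fix an order in which every team
has a strict honest majority.

\begin{lemma}\label{lem:step}
Consider a call $\mathrm{Step}(w,\eta)$ in which a fraction $\beta$ of the $qL$ workers is
Byzantine. Condition on everything before the call, and let
$\xi=w+\sum_jP_j^\top y_j-\bar u$. Then, for every fixed $v$ with $\|v\|\le2$,
\[
\E\|\xi\|^2\le\frac{2\Lambda^2\eta^2}s,\qquad
\E\ip\xi v\le\frac{3\Lambda\beta\eta}{\sqrt s}+\frac\eta{\sqrt{ms}} .
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{asm:static}, the honest samples and the rotation of this call are
independent of the past and of each other. Put $\bar p=\bar u-w$, and note that
$k/d\le2/q$. For a fixed unit vector $x$ and $\lambda>1$, \cite[Lemma 2.2]{dg} gives
\[
\Pr\big(\|P_jx\|^2\ge\lambda k/d\big)\le\exp\big(k(1-\lambda+\ln\lambda)/2\big).
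\]
For $\lambda=4L$ this is at most $e^{-L}$. Rounding moves a report by at most
$\eta\sqrt{k/(2ds)}\le\eta/\sqrt{qs}$. By Lemma~\ref{lem:prox}, outside an event of
probability $\delta=2me^{-L}$, every honest report of every team $j$ satisfies
\[
\|r_i-P_j\bar p\|\le3\eta\sqrt{L/s}\,\sqrt{8L/q}+\eta/\sqrt{qs}\le\rho .
\]
Call this the good event.

On the good event, every honest report qualifies as $c_j$, and every qualifying report is
within $2\rho$ of an honest one. So $\|c_j-P_j\bar p\|\le3\rho$. Hence honest reports are
not moved by the projection, and all projected reports are within $7\rho$ of $P_j\bar p$.
It follows that $\|\xi\|\le7\rho\sqrt q=\Lambda\eta/\sqrt s$. In all cases the coordinates of
$y_j-P_j\bar p$ lie in $[-3\eta,3\eta]$, so $\|\xi\|\le3\eta\sqrt d$. Since
$9d\delta\le1/s$, the first bound follows.

For the second bound, let team $j$ have $b_j$ Byzantine members, and let
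\[
M=\frac1L\sum_j\ \sum_{i\text{ honest in team }j}\ip{r_i-P_j\bar p}{P_jv}.
\]
Given the rotation, each term has mean zero, so $\E M=0$. On the good event,
$\ip\xi v\le M+\frac{7\rho}L\sum_jb_j\|P_jv\|$. In all cases
$\ip\xi v\le M+12\eta\sqrt d$. We have $\E\|P_jv\|\le2\sqrt{2/q}$ and
$\sum_jb_j=\beta qL$. Therefore
\[
\E\ip\xi v\le14\sqrt2\,\rho\sqrt q\,\beta+12\eta\sqrt d\,\delta
\le\frac{3\Lambda\beta\eta}{\sqrt s}+\frac\eta{\sqrt{ms}}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:relay}}
\begin{proof}
The algorithm uses $(N+L)qL\le m$ workers, and each coordinate of a report takes one of
$O(\sqrt{ds})$ values. From $m\ge2qL^2$ we get $m/(4qL)\le N\le m$.

Let $w^*$ minimize $f$, and let $\bar u_t,\xi_t,\beta_t$ refer to step $t\le N$. Projection
onto $\cW$ is nonexpansive, so $\|w_{t+1}-\bar u_t\|\le\|\xi_t\|$ and
\[
\|w_{t+1}-w^*\|^2\le\|\bar u_t-w^*\|^2+2\ip{\xi_t}{\bar u_t-w^*}+\|\xi_t\|^2 .
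\]
The point $\bar u_t$ is determined before step $t$. So \eqref{eq:three} and
Lemma~\ref{lem:step} give
\[
\E f(\bar u_t)-f(w^*)\le\frac{\E\|w_t-w^*\|^2-\E\|w_{t+1}-w^*\|^2}{2\eta_0}
+\frac{(\Lambda^2+2)\eta_0}s+\frac{3\Lambda\beta_t}{\sqrt s}+\frac1{\sqrt{ms}} .
\]
Also $\frac1N\sum_t\beta_t\le\alpha m/(NqL)\le4\alpha$. Let $x_0=\frac1N\sum_t\bar u_t$.
Averaging over $t$ and using convexity,
\begin{equation}\label{eq:main}
\E f(x_0)-f(w^*)\le C\Lambda\Big(\frac\alpha{\sqrt s}+\frac1{\sqrt{sN}}\Big),\qquad
\E\|w'_0-x_0\|^2\le\frac{2\Lambda^2\eta_0^2}s .
\end{equation}

The center does not know $x_0$, but only the nearby point $w'_0$. The last $L$ steps close
this distance. Let $\eta_l=2^{-l}\eta_0$, and let $x_l$ be the point $\bar u$ of the call
$\mathrm{Step}(w'_{l-1},\eta_l)$. By Lemma~\ref{lem:step},
$\E\|w'_l-x_l\|^2\le2\Lambda^2\eta_l^2/s$. The point $x_{l-1}$ is determined before this call,
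so \eqref{eq:three} applies with $x=x_{l-1}$ and gives
\[
\E f(x_l)-\E f(x_{l-1})\le\frac{\Lambda^2\eta_{l-1}^2}{s\,\eta_l}+\frac{2\eta_l}s
=\frac{(4\Lambda^2+2)\eta_l}s .
\]
These terms sum to at most $5\Lambda/\sqrt{sN}$. Finally,
\[
\E f(w'_L)-\E f(x_L)\le\E\|w'_L-x_L\|\le2^{-L}\sqrt{2/N}\le1/\sqrt{sN}.
\]
Add these bounds to \eqref{eq:main} and use $N\ge m/(4qL)\ge mk/(8dL)$.
\end{proof}

\section*{Appendix D: Analysis of Section~\ref{sec:lower}}

We use one standard fact. Run a deterministic protocol of cost $B$ on independent inputs
$X_1,\dots,X_m$, and let $\Pi$ be its transcript. The inputs that lead to a given
transcript form a product set, so the $X_i$ remain independent given $\Pi$. Moreover,
in nats,
\begin{equation}\label{eq:info}
\sum_iI(X_i;\Pi)\le I(X_1,\dots,X_m;\Pi)\le B\ln2 .
\end{equation}
When the input is drawn from a prior and nobody is Byzantine, we may fix all the
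randomness of the protocol.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) Let the $X_i$ be independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$, with mean $\bar X$. Let
$f_i(w)=\frac14(\|w-X_i\|^2-\|X_i\|^2)$. The error is $\frac14\|\hat w-\bar X\|^2$. Put
$D_i=\E\tr\operatorname{Cov}(X_i\mid\Pi)$. By conditional independence,
\[
\frac1{m^2}\sum_iD_i=\E\tr\operatorname{Cov}(\bar X\mid\Pi)\le4\epsilon .
\]
The differential entropy of $X_i$ is $\frac d2\ln(4/d)$. Given $\Pi$ it is at most
$\frac d2\ln(2\pi eD_i/d)$. By \eqref{eq:info} and Jensen's inequality,
\[
B\ln2\ge\sum_i\frac d2\ln\frac4{2\pi eD_i}\ge\frac{md}2\ln\frac1{2\pi e\,m\epsilon},
\]
and $2\pi e<18$.

(b) Let $\alpha m$ workers follow the protocol with the loss $\zeta w_1/2$, another $\alpha m$
with the loss $-\zeta w_1/2$, and the rest with the loss $0$. Either of the first two sets may be
$\cB$. The output has the same law in both cases. The two errors are
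$\frac{\alpha\zeta}{2(1-\alpha)}(1\pm\hat w_1)$, so one of them has mean at least $\alpha\zeta/2$.

(c) It suffices to prove each of the two terms separately. For the first, let
$\ell(w;z)=zw_1$, where $z\in\{-1,1\}$ has mean $\pm a$ and $a=\alpha/(5\sqrt s)$. Let $P_\pm$ be
the laws of $s$ samples, and put $\gamma=\alpha/4$. By Pinsker's inequality, their total
variation distance is at most $\sqrt{3sa^2/2}\le\gamma$. So $(1-\gamma)\max\{P_+,P_-\}$ has mass
at most $1$, and there are laws $Q_\pm$ with
\[
(1-\gamma)P_++\gamma Q_+=(1-\gamma)P_-+\gamma Q_- .
\]
Corrupt each worker independently with probability $\gamma$, and let the corrupted workers
follow the protocol on data drawn from $Q_\pm$. If more than $\alpha m$ workers are selected,
which has probability at most $1/4$, corrupt none. The two laws of $\hat w$ are then within
$1/2$ in total variation. The two excess risks are $a(1\pm\hat w_1)$, so their means sum to at
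least $a$. By averaging, some fixed $\cB$ gives risk at least $a/2$.

For the second term nobody is corrupted, and we follow \cite{bho}. Put
$B'=\min\{B,md\}$ and $a=\min\{1/2,\sqrt{d/(3sB')}\}$. Let $z\in\{-1,1\}^d$ have independent
coordinates with mean vector $\theta\in[-a,a]^d$, and let
\[
\ell(w;z)=\frac{\ip zw}{2\sqrt d}+\frac a2\|w\|^2 .
\]
With $\hat\theta=-2a\sqrt d\,\hat w$, the excess risk equals $\|\hat\theta-\theta\|^2/(8ad)$.

Fix $\theta$, and let $S_i$ be the score of the sample $X_i$ of worker $i$. Its $j$-th coordinate
is a sum of $s$ independent copies of $(z_j-\theta_j)/(1-\theta_j^2)$. By Hoeffding's lemma,
$\ln\E e^{\ip u{S_i}}\le s\|u\|^2$ for all $u$. The variational formula for relative entropy
then gives $\E\|\E[S_i\mid\Pi]\|^2\le4s\,I(X_i;\Pi)$. This quantity is also at most
$\E\|S_i\|^2\le\frac43sd$.

The score of $\Pi$ is $\sum_i\E[S_i\mid\Pi]$. By conditional independence, for $i\ne i'$,
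\[
\E\ip{\E[S_i\mid\Pi]}{\E[S_{i'}\mid\Pi]}=\E\ip{S_i}{S_{i'}}=0 .
\]
With \eqref{eq:info}, the Fisher information $J(\theta)$ of $\Pi$ therefore satisfies
$\tr J(\theta)\le3sB'\le d/a^2$. Give the coordinates of $\theta$ independent priors with
density $a^{-1}\cos^2(\pi\theta_j/(2a))$. The van Trees inequality \cite{gl} states that
\[
\E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\E\tr J(\theta)+d\pi^2/a^2}.
\]
The right side is at least $da^2/(1+\pi^2)$, so the risk is at least $a/90$.
\end{proof}

Let $U_r$ be the Gaussian noise operator with correlation $r$. Nelson's inequality
\cite{nelson} states that $\|U_r\varphi\|_p\le\|\varphi\|_{p'}$ whenever $1<p'\le p$ and
$r^2\le(p'-1)/(p-1)$. All norms here are taken under the standard Gaussian measure.

\begin{lemma}\label{lem:hyper}
Let $K\ge1$, $p\ge2$ and $0\le r\le1/\sqrt{pK}$. If $0\le\varphi\le e^K$ and $\E\varphi=1$, then
$\|U_r\varphi-1\|_p\le e\,r\sqrt{pK}$.
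\end{lemma}

\begin{proof}
On functions of mean zero, $U_t$ has $L^2$ operator norm at most $t$. Using this and
Nelson's inequality twice,
\[
\|U_r(\varphi-1)\|_p\le\|U_{r\sqrt p}(\varphi-1)\|_2
\le r\sqrt{pK}\,\|U_{1/\sqrt K}\varphi\|_2
\le r\sqrt{pK}\,\|\varphi\|_{1+1/K}.
\]
Finally, $\E\varphi^{1+1/K}\le e\,\E\varphi=e$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
We draw $\theta$ at random and construct an attack that makes the transcript almost
independent of it. Put
\[
\gamma=\frac\alpha{16},\qquad K=\ln(16m\,2^b),\qquad p=\ln(32mb),\qquad
\sigma=\frac\gamma{e^2\sqrt{pK}} .
\]
The sample mean is sufficient. We may therefore assume that an honest worker sees only
$X_i\sim\mathcal N(\vartheta,I_d)$, where $\vartheta=\sqrt s\,\theta$, and uses private coins. Draw
$\vartheta\sim\mathcal N(0,\sigma^2I_d)$. Condition on the shared randomness, so that the
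protocol is a binary tree. Modify it so that each honest worker, independently with
probability $1/(16m)$, posts fair coin flips throughout. Under any attack, this changes
the law of the run by at most $1/16$ in total variation.

\emph{The attack.} For a node $\pi$, let $h_i(\pi,x)$ be the probability that an honest
worker $i$ with input $x$ posts its own bits on the path to $\pi$, when the others post theirs.
Then $e^{-K}\le h_i\le1$. Define
\[
a_i^\vartheta(\pi)=\E[h_i(\pi,X_i)\mid\vartheta],\qquad
a_i(\pi)=\E\,a_i^\vartheta(\pi),\qquad
Q_i(\pi)=\frac{a_i(\pi)-(1-\gamma)a_i^\vartheta(\pi)}\gamma .
\]
Each of these equals $1$ at the root. Each is the sum of its values at the two children
when $i$ speaks, and is unchanged when another worker speaks.

Corrupt each worker independently with probability $\gamma$. At a node $\pi$, a corrupted
speaker $i$ posts the bit $o$ with probability $Q_i(\pi o)/Q_i(\pi)$, provided that
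$Q_i(\pi0)$ and $Q_i(\pi1)$ are both positive. Otherwise it posts $0$.

\emph{The law of the transcript.} Call a pair $(\vartheta,\pi)$, with $\pi$ a leaf,
\emph{good} if this positivity holds for the speaker at every node on the path to $\pi$.
For a good pair, the probability of $\pi$ given $\vartheta$ is
\[
\prod_i\big((1-\gamma)a_i^\vartheta(\pi)+\gamma Q_i(\pi)\big)=\prod_ia_i(\pi)=:\nu(\pi).
\]
Here $\nu$ is a probability law on the leaves that does not depend on $\vartheta$.

Fix a node $\pi$ and a worker $i$, and put
$\varphi(x)=h_i(\pi,\sqrt{1+\sigma^2}\,x)/a_i(\pi)$. Then $0\le\varphi\le e^K$, $\E\varphi=1$, and
\[
\frac{a_i^\vartheta(\pi)}{a_i(\pi)}=(U_r\varphi)(\vartheta/\sigma),\qquad
r=\frac\sigma{\sqrt{1+\sigma^2}}\le\sigma .
\]
Lemma~\ref{lem:hyper} gives $\|U_r\varphi-1\|_p\le\gamma/e$. By Markov's inequality, the ratio is
less than $1+\gamma$ except with probability $e^{-p}$, and in that case $Q_i(\pi)>0$. A path has
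at most $mb$ internal nodes. So for each leaf $\pi$, the pair $(\vartheta,\pi)$ is good except with
probability $2mbe^{-p}=1/16$. The joint law of $\vartheta$ and the transcript is therefore within
$1/16$, in total variation, of the product of the prior and $\nu$.

\emph{Conclusion.} Under the product law, the output is independent of $\vartheta$. Hence
$\|\sqrt s\,\hat\theta-\vartheta\|\le c\sigma\sqrt d$ has probability at most $1/16$ for a small
universal $c$. More than $\alpha m$ workers are selected with probability at most $1/16$, and in
that case we corrupt none. Adding the four terms of $1/16$, the original protocol achieves
$\|\hat\theta-\theta\|\le c\sigma\sqrt{d/s}$ with probability at most $1/4$. By averaging, the same
holds for some fixed $\theta$ and some fixed set $\cB$.
\end{proof}

\end{document}
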